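# The Optimal Value-Oracle Ratio for Pricing a Submodular Buyer with Bounded Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

In the optimal pricing problem, a seller chooses item prices and an assignment so that each buyer receives a bundle of maximum utility and the total payment is as large as possible. For one buyer with a monotone submodular valuation of total curvature at most $c\in(0,1)$, an algorithm of Maehara, Kawase, Sumita, Tono, and Kawarabayashi has approximation ratio $1-c$. In this paper, we determine the best possible ratio $\rho(c)$ in the value oracle model for every such $c$. It equals $c/\ln\frac1{1-c}$ up to $c_0\approx0.715$, and it is given by a strictly larger explicit expression beyond $c_0$. A randomized polynomial-time algorithm comes arbitrarily close to $\rho(c)$, and exceeding it by a constant takes exponentially many queries. We also consider multiple buyers with unlimited budgets. Under the relaxed notion of $(1-c)$-stability, we raise the profit guarantee from $1-c$ to $1-c/e-\varepsilon$.

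## 1 Introduction

### Background and motivation

A seller who prices substitutable items faces a trade-off. Each additional item brings in a payment, but it also lowers what the buyer will pay for the others. The seller must therefore decide which items to withhold. When the valuation is submodular, the strength of this effect is measured by its *curvature*.

Maehara et al. (2017) studied the *optimal pricing problem* from this viewpoint. For a single buyer, they proved the approximation ratio $1-\kappa(|X^*|)$, where $X^*$ is an optimal assignment and $\kappa(s)$ is the curvature on sets of size $s$. If the total curvature is at most $c$, this gives $1-c$. Their hardness results concern exact optimization, so they leave open how much of this loss is necessary.

### Our contributions

Our main result settles this question for one buyer whose monotone submodular valuation is given by a value oracle. For every bound $c\in(0,1)$ on the total curvature, we define a number $\rho(c)$ and give a randomized algorithm with expected ratio $(1-\varepsilon)\rho(c)$ (Theorem 5). The algorithm also retains the guarantee $1-\kappa(|X^*|)$. We then show that finding prices and an assignment with ratio $\rho(c)+\varepsilon$ requires exponentially many queries (Theorem 7).

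| $c$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 | 0.99 |
|---|---|---|---|---|---|---|
| Previous ratio $1-c$ | 0.900 | 0.700 | 0.500 | 0.300 | 0.100 | 0.010 |
| Optimal ratio $\rho(c)$ | 0.949 | 0.841 | 0.721 | 0.581 | 0.397 | 0.231 |

We next consider the weaker assumption $\kappa(|X^*|)\le c$ (Theorem 8). Here the best ratio is $(1+o(1))/\ln\frac1{1-c}$ as $c\to1$, whereas $1-c$ is optimal for $c<1/2$. Thus an improvement for small curvature needs an assumption beyond a bound on $\kappa(|X^*|)$.

For multiple buyers with unlimited budgets and total curvatures at most $c$, we obtain a $(1-c)$-stable solution whose profit is a $1-c/e-\varepsilon$ fraction of the maximum welfare (Theorem 9). This follows from a short reduction to a known algorithm. All proofs are in the Appendix.

### Related work

The closest work is that of Maehara et al. (2017), whose model we use. We know of no later improvement of their curvature bounds. Without a curvature assumption, Babaioff, Nisan, and Paes Leme (2014) gave an approximation for the single-buyer problem that is logarithmic in the number of items. They also observed that the problem generalizes unique coverage, whose approximability was studied by Demaine et al. (2008) and by Guruswami and Lee (2015). Balcan, Blum, and Mansour (2008) obtained logarithmic revenue guarantees from a single random price. Randomizing over a logarithmic range of scales, which underlies Remark 6 and Theorem 8(a), comes from this line of work.

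Conforti and Cornuéjols (1984) introduced curvature. Sviridenko, Vondrák, and Ward (2015) proved that $1-c/e$ is the optimal ratio for monotone submodular maximization over a matroid. Their result does not apply to the single-buyer profit, which is in general neither monotone nor submodular.

Our algorithm attaches a small learning problem to each item, in the spirit of approachability (Blackwell 1956). Roughgarden and Wang (2018) and Niazadeh et al. (2021) used such subproblems in online submodular maximization. Our update rule is the online gradient method of Zinkevich (2003). Our lower bounds hide a random set in a function that looks symmetric, following Mirrokni, Schapira, and Vondrák (2008) and Vondrák (2013). The new ingredients are the arrival schedules of Lemma 4 and the matching function of Lemma 12.

## 2 Preliminaries

### Submodular function and curvature

Let $V$ be a finite set of items. For $x\notin X$, write $f(x\mid X)=f(X\cup x)-f(X)$. A *valuation* is a function $f:2^V\to\mathbb R$ with $f(\emptyset)=0$ whose marginal values $f(x\mid X)$ are nonnegative and nonincreasing in $X$. In other words, it is monotone and submodular.

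The *curvature* $\kappa(s)$ is the smallest nonnegative number such that
$$f(x\mid X\setminus x)\ge(1-\kappa(s))f(x)\qquad(|X|=s,\ x\in X).$$
It is nondecreasing in $s$. The *total curvature* $\kappa(|V|)$ can be computed with $2|V|+1$ queries.

Valuations are accessed through value oracles, and running times count oracle calls and elementary real operations. We write $t^+=\max\{t,0\}$ and $\ln^+t=(\ln t)^+$.

### Optimal pricing problem

There are buyers $N=\{1,\dots,n\}$ with valuations $f_i$. Budgets are unlimited except in Appendix A. A price vector $p\in[0,\infty]^V$ and disjoint sets $X_1,\dots,X_n$ are *$\alpha$-stable* if
$$f_i(X_i)-p(X_i)\ge\alpha f_i(Y)-p(Y)\qquad(i\in N,\ Y\subseteq V).$$
They are *stable* if this holds with $\alpha=1$. The problem is to output stable prices and sets that maximize the profit $\sum_ip(X_i)$. We denote the optimal profit by $\mathrm{OPT}$. The assignment is part of the output, and our lower bounds rely on this.

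## 3 Single buyer

In this section, there is one buyer with valuation $f$. We discard items with $f(x)=0$. Define
$$h(X)=\sum_{x\in X}f(x\mid X\setminus x).$$

**Lemma 1** (Maehara et al. 2017). The largest profit of a stable solution with assignment $X$ is $h(X)$. It is attained by $p(x)=f(x\mid X\setminus x)$ for $x\in X$ and $p(x)=\infty$ otherwise.

Hence $\mathrm{OPT}=\max_Xh(X)$. Note that $h(X)\le f(X)$ and $f(x)\le\mathrm{OPT}$.

We first define the ratio. Fix $c\in(0,1)$, and let $b=1-c$ and $L=\ln(1/b)$. For $\tau\in(0,1]$, put
$$K=\frac{(1-\tau)^2}{\tau},\qquad z=be^K,\qquad C=\ln\frac\tau b+1-\tau .$$
Then
$$\rho(c)=\max\Big\{\frac{1-z}{C}\ :\ \tau\in(0,1],\ z\le\tau\Big\}.\tag{1}$$
Let $c_0\approx0.7153$ be the root of $2(1-c)\ln\frac1{1-c}=c$ in $(0,1)$.

**Lemma 2.** If $c\le c_0$, the maximum in (1) is attained at $\tau=1$, and $\rho(c)=c/L$. If $c>c_0$, then $\rho(c)>c/L$, and the maximizer satisfies $z<\tau<1$, $z\le1/2$, and
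$$zC=\frac{\tau}{1+\tau}(1-z).\tag{2}$$
Moreover, $\rho(c)>1-c$ for all $c$, and $\rho(c)L\to1$ as $c\to1$.

From now on, $\tau$ is this maximizer, a constant that depends only on $c$. We also set
$$r=\frac{1-\tau}{1+\tau},\qquad T=C-r=\ln\frac\tau b+\tau r .$$

Our algorithm lets items arrive at random times and considers selling those that have arrived so far. Suppose that the set $S$ of arriving items is ordered. Let $g_x$ be the marginal value of $x$ with respect to its predecessors if $x\in S$, and let $g_x=f(x\mid S)$ otherwise. Let $m_x=f(x\mid V\setminus x)$. These numbers constrain the prices of every assignment.

**Lemma 3.** For every ordered set $S$ and every $O\subseteq V$,
$$\sum_{x\in O}\big(f(x\mid O\setminus x)-g_x\big)^+\le\sum_{x\in S\setminus O}(g_x-m_x).$$

A *schedule* is a nondecreasing map $\theta:[0,1]\to[0,T]\cup\{\infty\}$. In one *round*, each item $x$ has its own schedule, draws an independent uniform number $\xi_x\in[0,1]$, and arrives at time $\theta(\xi_x)$. Let $S_t$ be the set of items that have arrived by time $t$. We order $S=S_T$ by arrival time, breaking ties in a fixed order, and define
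$$u_x=g_x\,\mathbf 1[\xi_x>z],\qquad v_x=(g_x-m_x)\,\mathbf 1[x\in S].$$
Since $\Pr[\xi_x>z]=1-z$, Lemma 3 gives, for any choice of schedules,
$$(1-z)\,h(O)\le\mathbb E\Big[\sum_{x\in O}u_x+\sum_{x\notin O}v_x\Big].\tag{3}$$

Thus an item should earn $u_x$ if it belongs to the optimal assignment, and $v_x$ otherwise. We do not know which case holds. However, the item can earn any prescribed mixture of the two.

**Lemma 4.** Suppose that $\kappa(|V|)\le c$. For every $a\in[0,1]$ there is an explicit schedule $\theta_a$, depending only on $a$ and $c$, with the following property. If $x$ uses $\theta_a$, then for any schedules of the other items,
$$\mathbb E[au_x+(1-a)v_x]\le\mathbb E\int_0^T\mathbf 1[x\in S_t]\,f(x\mid S_t\setminus x)\,dt+rm_x .$$
If $\tau=1$, the schedule $\theta_a(\xi)=\ln^+(\xi/b)$ works for every $a$.

Algorithm 1 learns a suitable mixture for each item.

> **Algorithm 1** (single buyer, $R$ rounds)
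>
> 1. For $s=1,\dots,|V|$, record a set of $s$ items with the largest values $f(x)$.
> 2. Set $a_x=1/2$ for all $x\in V$.
> 3. Repeat $R$ times:
>    - Run a round in which each $x$ uses $\theta_{a_x}$, and record every prefix of $S$.
>    - Add $(u_x-v_x)/(\sqrt R\,f(x))$ to each $a_x$, and truncate the result to $[0,1]$.
> 4. Return a recorded set $X$ maximizing $h(X)$, with the prices of Lemma 1.

Step 1 records the candidates of Maehara et al., which include $V$.

**Theorem 5.** Let $c,\varepsilon\in(0,1)$ and suppose that $\kappa(|V|)\le c$. The output $(p,X)$ of Algorithm 1 is stable and satisfies $p(X)\ge(1-\kappa(|X^*|))\mathrm{OPT}$ for every optimal assignment $X^*$. In addition:

(a) If $c\le c_0$ and $R=1$, then $\mathbb E[p(X)]\ge\rho(c)\,\mathrm{OPT}$.

(b) If $c>c_0$ and $R=\lceil4|V|^2/\varepsilon^2\rceil$, then $\mathbb E[p(X)]\ge(1-\varepsilon)\rho(c)\,\mathrm{OPT}$.

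The algorithm runs in polynomial time and makes $O(R|V|^2)$ queries.

**Remark 6.** The analysis with $\tau=1$ is valid for every $c$, and in that case the sets $S_t$ are prefixes of the order given by the numbers $\xi_x$. Hence selling the best prefix of a uniformly random permutation has expected ratio at least $c/L$. The learning step is needed only for the further gain when $c>c_0$.

We next show that the ratio cannot be improved. In lower bounds, an unstable output counts as profit zero.

**Theorem 7.** For all $c\in(0,1)$ and $\varepsilon>0$ there is $\lambda>0$ with the following property. Every randomized algorithm that makes at most $e^{\lambda|V|}$ value queries has expected profit less than $(\rho(c)+\varepsilon)\mathrm{OPT}$ on some arbitrarily large instances with $\kappa(|V|)\le c$.

Finally, we drop the assumption on the total curvature.

**Theorem 8.** Let $c\in(0,1)$, and consider instances that have an optimal assignment $X^*$ with $\kappa(|X^*|)\le c$.

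(a) A randomized polynomial-time algorithm that does not know $c$ has expected ratio at least
$$\max_{j\in\{1,2,\dots\}}\ \frac{1-e^{-j}}{1+\ln j+L}.$$

(b) If $c<1/2$ and $\varepsilon>0$, expected ratio $1-c+\varepsilon$ requires $e^{\Omega(|V|)}$ value queries.

With $j=\lceil\ln L\rceil$, part (a) gives $(1-o(1))/L$ as $c\to1$. This is asymptotically optimal by Theorem 7 and Lemma 2, since $\kappa(|X^*|)\le\kappa(|V|)$.

## 4 Multiple buyers

In this section, there are $n$ buyers whose valuations have total curvature at most $c$. On this class, the algorithm of Maehara et al. guarantees $(1-c)$-stability and profit $(1-c)\mathrm{OPT}$. We show that the same relaxation permits more profit.

We use Theorem 6.1 of Sviridenko, Vondrák, and Ward (2015, arXiv version). For fixed $\varepsilon>0$, it gives a polynomial-time algorithm for maximizing a monotone submodular function of total curvature at most $c$ over a matroid, with ratio $1-c/e-\varepsilon$ with high probability. Maximizing the *welfare* $\sum_if_i(Y_i)$ over disjoint sets $Y_i$ is such a problem, with a partition matroid on $N\times V$.

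> **Algorithm 2** (multiple buyers)
>
> 1. Approximately maximize welfare by the algorithm above. Assign leftover items arbitrarily to obtain a partition $(Y_1,\dots,Y_n)$ of $V$.
> 2. Order each $Y_i$. For $x\in Y_i$, let $\pi(x)$ be its marginal value under $f_i$ with respect to its predecessors.
> 3. Set $p(x)=\max\{\pi(x),\ (1-c)\max_jf_j(x)\}$.
> 4. Move each $x$ with $p(x)>\pi(x)$ to a buyer $j$ maximizing $f_j(x)$. Return $p$ and the resulting assignment.

**Theorem 9.** If all total curvatures are at most $c$, the output of Algorithm 2 is $(1-c)$-stable. With high probability, its profit is at least $1-c/e-\varepsilon$ times the maximum welfare, and hence at least $(1-c/e-\varepsilon)\mathrm{OPT}$.

This does not conflict with Theorem 7, which concerns exact stability.

## 5 Conclusion

Several questions remain. One is whether $\rho(c)$ can be approached by a deterministic polynomial-time algorithm. Another is the exact ratio under the assumption $\kappa(|X^*|)\le c$ for $c>1/2$. Finally, we have not improved the guarantee of Maehara et al. for collaborating buyers, whose aggregated valuation need not be submodular.

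## Appendix A. Extension to a limited budget

A buyer with budget $B$ maximizes utility among the sets of price at most $B$.

**Corollary 10.** Fix $c,\varepsilon\in(0,1)$. For one buyer with a budget and $\kappa(|V|)\le c$, expected ratio $(1-\varepsilon)^3\rho(c)$ is achievable in polynomial time.

*Proof.* Let $H=\max_Xh(X)$. Subsets of an affordable set are affordable, so a stable solution has $p(x)\le f(x\mid X\setminus x)$ on $X$. The optimal profit is therefore at most $\min\{B,H\}$.

Let $\mu=(1-\varepsilon)\rho(c)$. One run of Algorithm 1 has profit in $[0,H]$ with mean at least $\mu H$. It therefore reaches $(1-\varepsilon)\mu H$ with probability at least $\varepsilon\mu$. The best of $\lceil\ln(1/\varepsilon)/(\varepsilon\mu)\rceil$ runs does so with probability at least $1-\varepsilon$. If its profit exceeds $B$, scale the finite prices down so that they sum to $B$. Each remains at most $f(x\mid X\setminus x)$, so the solution is stable. ∎

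## Appendix B. Omitted results and proofs

### Analysis of Algorithm 1

*Proof of Lemma 2.* Regard $\tau$ as a variable. Since $z$ decreases from $\infty$ to $b$ on $(0,1]$, the feasible set in (1) is an interval $[\tau_1,1]$, with $z=\tau$ only at $\tau_1$. On this interval $C>0$. Let $\Psi=(1+1/\tau)C-(1/z-1)$. Then
$$\frac{d}{d\tau}\frac{1-z}{C}=\frac{z(1/\tau-1)}{C^2}\,\Psi,\qquad \Psi'=-\frac C{\tau^2}-\Big(\frac1{\tau^2}-1\Big)\Big(\frac1z-1\Big)<0 .$$
At $\tau_1$ we have $C=1/\tau_1-1$, so $\Psi(\tau_1)>0$. Also $\Psi(1)=2L-c/b$. As $bL/c$ is decreasing in $c$, we have $\Psi(1)\ge0$ exactly when $c\le c_0$. In that case the maximizer is $1$. Otherwise the unique maximizer is the interior root of $\Psi$, which gives (2) and $\rho(c)>c/L$.

Next,
$$C\ge\ln(\tau/z)+1-\tau\ge2-z/\tau-\tau\ge1-z,$$
so (2) implies $z\le1/2$. The inequality $c/L>1-c$ is equivalent to $1/b-1>\ln(1/b)$. Finally, $z\le1$ gives $K\le L$, and thus $1/\tau\le L+2$. For large $L$, it follows that $c/L\le\rho(c)\le1/(L-\ln(L+2))$. ∎

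*Proof of Lemma 3.* Extend the order to $S\cup O$, placing $S$ first. For $x\in O$, let $o_x$ and $w_x$ be its marginal values with respect to its predecessors in $O$ and in $S\cup O$, respectively. Submodularity gives $o_x\ge f(x\mid O\setminus x)$, $o_x\ge w_x$, and $w_x\le g_x$. Hence
$$o_x-w_x\ge\big(f(x\mid O\setminus x)-g_x\big)^+.$$
On the other hand,
$$\sum_{x\in O}w_x+\sum_{x\in S\setminus O}g_x=f(S\cup O)\ge f(O)+\sum_{x\in S\setminus O}m_x .$$
Since $f(O)=\sum_{x\in O}o_x$, the lemma follows. ∎

*Proof of Lemma 4.* Condition on the draws of all items other than $x$. Write $m=m_x$ and $d(t)=f(x\mid S_t\setminus x)$. The function $d$ is now fixed and nonincreasing. We always have $g_x\le f(x)\le m/b$. If $x$ never arrives, then $g_x=d(T)$. If it arrives at time $t$, then $g_x=d(t)$, except for finitely many values of $t$.

**Step 1: a sufficient condition.** Let $\omega(\xi)=1-a+a\mathbf 1[\xi>z]$. Suppose that $0<y\le w\le1$, that $\omega>0$ on $(y,w)$, and that
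$$\int_0^y\omega(\xi)\,d\xi\le b\big(r+(1-a)w\big),\tag{4}$$
$$\int_y^w\frac{\omega(\xi)}{\xi}\,d\xi+\frac{a(1-\max\{w,z\})}{w}\le T.\tag{5}$$
Define
$$\theta_a(\xi)=\begin{cases}0,&\xi\le y,\\ \int_y^\xi\omega(s)\,ds/s,&y<\xi\le w,\\ \infty,&\xi>w.\end{cases}$$
Let $t_1=\theta_a(w)$, which is at most $T$ by (5), and let $P(t)=\Pr[x\in S_t]$. Viewing $g_x$ as a function of $\xi=\xi_x$, we have
$$\mathbb E[au_x+(1-a)v_x]=\Big[\int_0^y\omega g_x\,d\xi-(1-a)wm\Big]+\int_y^w\omega g_x\,d\xi+a(1-\max\{w,z\})\,d(T).$$

By (4), the bracket is at most $rm$. In the second term, substitute $t=\theta_a(\xi)$. Then $\xi=P(t)$ and $\omega\,d\xi=\xi\,dt$, so this term equals $\int_0^{t_1}P(t)d(t)\,dt$. By (5), the third term is at most $(T-t_1)w\,d(T)\le\int_{t_1}^TP(t)d(t)\,dt$. These three bounds give the required inequality.

If $\tau=1$, then $r=0$, $z=b$, and $T=L$. The choice $y=b$, $w=1$ satisfies (4) and (5) for every $a$. We assume $\tau<1$ from now on.

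**Step 2: an auxiliary inequality.** Put $a_*=\tau/(1+\tau)<1/2$. Then
$$r=1-2a_*,\qquad K=\frac{r^2}{a_*(1-a_*)}\ge4r^2 .$$
For $a\in(0,1)$, let $q=q(a)$ be the positive solution of
$$\frac{a}{aq+r}+\frac{r}{(1-a)q}=1,\tag{6}$$
which is a quadratic equation. The left side is strictly decreasing in $q$ and strictly increasing in $a$. So $q(a)$ is unique, smooth, and increasing, and it tends to infinity as $a\to1$.

Substitution gives $q(a_*)=1$. At $a=1/2$, equation (6) reads $q^2-q=4r^2$, so $q(1/2)\le1+4r^2\le e^K$. Hence $q(a_1)=e^K$ for some $a_1\in[1/2,1)$.

Let $w(a)=aq/(aq+r)$. By (6),
$$q=w+\frac r{1-a}.\tag{7}$$
Define
$$\Theta(a)=\ln\frac wb-(1-a)\ln q-aK+a\Big(\frac1w-1\Big).$$
We claim that
$$\Theta(a)\le T\qquad(0<a\le a_1).\tag{8}$$
Since $w(a_*)=\tau$ and $a_*K=(1-\tau)r$, we have $\Theta(a_*)=\ln(\tau/b)+\tau r=T$. It remains to find the sign of $\Theta'$. Put
$$\alpha=\frac1w-1=\frac r{aq},\qquad\beta=1-\frac wq=\frac r{(1-a)q}.$$
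Regard $\Theta$ as a function of $(a,w)$ through (7). Its partial derivative in $w$ is $((1-a)\beta-a\alpha)/w$, which vanishes at $w=w(a)$. Using $(1+\alpha)(1-\beta)=1/q$, we obtain
$$\Theta'(a)=\alpha-\beta+\ln q-K=\Big(\frac{r^2}{a(1-a)q^2}-K\Big)+\Big(\ln q-1+\frac1q\Big).$$

- If $a\le a_*$, then $q\le1$ and both parentheses are nonnegative. So $\Theta'\ge0$.
- If $a_*\le a\le1/2$, then $1\le q\le e^K$. The first parenthesis is at most $-K(1-q^{-2})$. Since $\ln q\le q^2-q$, the second is at most $(1-q^{-2})\ln q\le K(1-q^{-2})$. So $\Theta'\le0$.
- If $1/2\le a\le a_1$, then $\alpha\le\beta$ and $\ln q\le K$. So $\Theta'\le0$.

This proves (8).

**Step 3: the schedules.** We use the first of the following cases that applies.

*Case 1: $a(1-z)\le br$.* Let $\theta_a\equiv\infty$. Then $v_x=0$ and $\mathbb E[au_x]\le a(1-z)m/b\le rm$.

*Case 2: $a\le a_1$,* that is, $a<1$ and $q(a)\le e^K$. Take $w=w(a)$ and $y=bq\le z$. As Case 1 fails,
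$$y/w=bq+br/a<z+(1-z)=1.$$
By (7), condition (4) holds with equality. The left side of (5) is
$$(1-a)\ln\frac wy+a\Big(\ln^+\frac wz+\frac{1-\max\{w,z\}}w\Big).$$
If $w\ge z$, this equals $\Theta(a)$. If $w<z$, it is at most $\Theta(a)$, because $\ln(z/w)\le z/w-1$. So (5) follows from (8).

*Case 3: $a>a_1$.* Put $\sigma=re^{-K}$ and take
$$w=\frac a{a+\sigma},\qquad\bar y=az+b\big(r+(1-a)w\big),\qquad y=\min\{\bar y,w\}.$$
At $a=a_1$, these formulas give $w=w(a_1)\ge\tau>z$ and $\bar y=z$. On $[a_1,1]$, the function $w$ is increasing, and
$$\frac d{da}\,\frac{\bar y}w=z-b-\frac{br\sigma}{a^2}\ge b(K-4r^2)\ge0 .$$
Hence $y\ge z$, and $\omega=1$ on $(y,w)$. The left side of (4) is $y-az$, so (4) holds. The left side of (5) is
$$\ln^+\frac w{\bar y}+\sigma\le\ln\frac{w(a_1)}z+\sigma=\Theta(a_1)\le T.\qquad∎$$

*Proof of Theorem 5.* Stability follows from Lemma 1. The algorithm records $O(R|V|)$ sets, and each is evaluated with $O(|V|)$ queries. The set recorded in Step 1 for $s=|X^*|$ has profit at least $(1-\kappa(s))\sum_{x\in X^*}f(x)\ge(1-\kappa(s))\mathrm{OPT}$.

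Use a superscript $j$ for round $j$. The weights $a_x^j$ are determined by earlier rounds, so Lemma 4 applies conditionally on those rounds. Summing it over $x$ gives
$$\mathbb E\sum_x\big(a_x^ju_x^j+(1-a_x^j)v_x^j\big)\le\mathbb E\int_0^Th(S_t^j)\,dt+rh(V)\le C\,\mathbb E[h(X)].\tag{9}$$
Let $e_x=\mathbf 1[x\in X^*]$. If $\tau=1$, the schedules do not depend on the weights, so (9) also holds with $e_x$ in place of $a_x^j$. Together with (3), this proves (a).

For (b), let $\delta_x^j=(u_x^j-v_x^j)/f(x)\in[-1,1]$. Truncation to $[0,1]$ does not increase the distance to $e_x$. Therefore
$$(a_x^{j+1}-e_x)^2\le(a_x^j-e_x)^2-\frac2{\sqrt R}(e_x-a_x^j)\delta_x^j+\frac1R .$$
Summing over $j$ gives $\sum_j(e_x-a_x^j)(u_x^j-v_x^j)\le\sqrt R\,f(x)$. We combine this with (3) and (9), each summed over all rounds:
$$R(1-z)\mathrm{OPT}\le RC\,\mathbb E[h(X)]+\sqrt R\sum_xf(x).$$
Since $\sum_xf(x)\le|V|\,\mathrm{OPT}$ and $1-z\ge1/2$, the last term is at most $\varepsilon R(1-z)\mathrm{OPT}$. This proves (b). ∎

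### The lower bound

We begin with the standard indistinguishability argument.

**Lemma 11.** Let $f_0$ be a fixed valuation with profit function $h_0$. Let $f$ be a random valuation such that $f(V)\le M$ and $\Pr[f(X)\ne f_0(X)]\le\pi$ for each fixed $X$. Then an algorithm with at most $Q$ queries has expected profit at most $\max_Xh_0(X)+(Q+|V|+1)\pi M$ on $f$.

*Proof.* Fix the random choices of the algorithm, and run it on $f_0$ for at most $Q$ queries. Consider the queried sets, the output $X$, and the sets $X\setminus x$. If $f$ and $f_0$ agree on all of them, the run on $f$ is the same, and its profit is at most $h_0(X)$ by Lemma 1. Otherwise its profit is at most $M$. A union bound completes the proof. ∎

For Theorem 7, let $a=z/\rho(c)$. By Lemma 2,
$$a=bL/c\in[1/2,1)\ \text{ if }c\le c_0,\qquad a=\frac\tau{1+\tau}<\frac12\ \text{ if }c>c_0 .$$
In both cases $b\le z<\tau$. Define $\phi$ on $[0,1]$ by $\phi(0)=0$ and
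$$\phi'(t)=\begin{cases}\min\{1,b/t\},&t\le\tau,\\[2pt] b+b\,\dfrac{1-\tau}\tau\Big(\dfrac{1-t}{1-\tau}\Big)^{1/\tau},&t>\tau.\end{cases}$$
This derivative is continuous and nonincreasing, with $\phi'(0)=1$ and $\phi'(1)=b$. It satisfies
$$t\phi'(t)\le b.\tag{10}$$
For $t>\tau$, this holds because $t(1-t)^{1/\tau-1}$ is maximized at $t=\tau$.

Call a vector field *antitone* if both components are nonincreasing in both variables. Call it a *gradient* of a function $A$ if its integral along every axis-parallel segment is the increment of $A$. Let $\Delta=\{(s,t):0\le t\le s\le1\}$.

**Lemma 12.** There is a continuous function $A$ on $\Delta$ with an antitone gradient $\Gamma$ such that

(i) $A(t,t)=\phi(t)$ and $\Gamma(t,t)=\phi'(t)\,(a,1-a)$ for all $t$;

(ii) $A(s,0)$ is affine in $s\in[z,1]$, with slope $ab/z$.

*Proof.* Let $\bar\phi$ agree with $\phi$ on $[0,z]$ and continue with slope $\phi'(z)=b/z$. Put
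$$U(s,t)=a\bar\phi(s)+(1-a)\phi(t).$$
This is a $C^1$ function with antitone gradient. We first construct a $C^1$ function $G$ on $\Delta'=\Delta\cap\{s\ge z\}$ with the following properties:

- (G1) $\nabla G$ is antitone.
- (G2) $G(t,t)=\phi(t)$ and $\nabla G(t,t)=\phi'(t)(a,1-a)$.
- (G3) $\partial_tG(s,t)\le(1-a)\phi'(t)$.
- (G4) $G(1,0)=U(1,0)$.

**Construction for $c\le c_0$.** Here $z=b$. Let $G(s,t)=\phi(s)-(1-a)b(1-t/s)$, so that
$$\nabla G=\Big(\frac bs-\frac{(1-a)bt}{s^2},\ \frac{(1-a)b}s\Big).$$
Property (G1) follows from $2(1-a)t\le s$. Properties (G2) and (G3) follow from $\phi'(s)=b/s$ and $t\le s$. Finally, $G(1,0)=b(L+a)=a=U(1,0)$.

**Construction for $c>c_0$.** Let $\psi(t)=b(1+\ln(t/b))$ for $0<t\le\tau$, and let $\psi=\phi$ on $[\tau,1]$. Then $\psi$ is $C^2$ and equals $\phi$ on $[b,1]$. Put
$$G_0(s,t)=\psi(t)+a(s-t)\psi'(t),\qquad\mu(s)=\min\{2as,\tau\}.$$
On $\Delta\cap\{s>0\}$, let $G=G_0$ for $t\ge\mu(s)$. For $t<\mu(s)$, use the tangent in $t$:
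$$G(s,t)=G_0(s,\mu(s))+(t-\mu(s))\,\partial_tG_0(s,\mu(s)).$$
Using $a/\tau=1-a$, differentiation gives the following table.

| Region | $\partial_sG$ | $\partial_tG$ |
|---|---|---|
| $t\ge\tau$ | $a\phi'(t)$ | $(1-a)b\Big[1+\frac{1-s}\tau\big(\frac{1-t}{1-\tau}\big)^{1/\tau-1}\Big]$ |
| $2as\le t\le\tau$ | $ab/t$ | $b/t-abs/t^2$ |
| $t\le2as\le\tau$ | $b/s-bt/(4as^2)$ | $b/(4as)$ |
| $t\le\tau\le2as$ | $ab(2\tau-t)/\tau^2$ | $b/\tau-abs/\tau^2$ |

The entries agree on common boundaries, and each is nonincreasing in $s$ and $t$ within its region. This proves (G1). The diagonal lies in the first two regions, which gives (G2) for all $t\ge b$.

For $t\ge b$, property (G3) follows from $\partial_tG(s,t)\le\partial_tG(t,t)$. For $t<b$ and $s\ge z$, the last three rows give
$$\partial_tG\le\frac b{4as}\le\frac{e^{-K}}{4a}\le1-a,$$
because $1/(4a(1-a))=1+K/4\le e^K$. So (G3) holds here as well.

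For (G4), the definition of $G$ with $\mu(1)=\tau$ gives
$$G(1,0)=b\Big(\ln\frac\tau b+\frac{2-\tau}{1+\tau}\Big).$$
By (2), we have $U(1,0)=ab(1+K)+ab(1-z)/z=b\big(a(1+K)+C\big)$. The two values agree, since $a(1+K)+1-\tau=(2-\tau)/(1+\tau)$.

**Gluing.** Let $W=U-G$ on $\Delta'$, and let $\Omega$ be the set where $W>0$. We claim that $\nabla W\ge0$ on $\Omega$.

By (G3), $\partial_tW\ge0$ on all of $\Delta'$. As $W(z,z)=0$, it follows that $W(z,t)\le0$ for $t\le z$. Also, $W$ is convex in $s$. Hence $\partial_sW\ge0$ at points of $\Omega$ with $t\le z$. For $t\ge z$, we have $\partial_sG(s,t)\le\partial_sG(z,z)=ab/z=\partial_sU$. This proves the claim. In particular, increasing either coordinate within $\Delta$ never leads out of $\Omega$.

Let $(A,\Gamma)=(G,\nabla G)$ on $\Omega$, and let $(A,\Gamma)=(U,\nabla U)$ elsewhere. On $\Delta'$ we have $A=U-W^+$, and $W^+$ vanishes on the line $s=z$. So $A$ is continuous and $\Gamma$ is a gradient of $A$.

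To see that $\Gamma$ is antitone, take $P\le P'$. The only case to check is $P\notin\Omega$ and $P'\in\Omega$, where
$$\nabla G(P')\le\nabla U(P')\le\nabla U(P).$$

For $t>z$, we have $W(t,t)=a(\bar\phi(t)-\phi(t))>0$, so (i) follows from (G2). For $t\le z$, it follows from the definition of $U$. Finally, $W(z,0)\le0=W(1,0)$, and convexity gives $W(s,0)\le0$ on $[z,1]$. Hence $A(s,0)=U(s,0)$, which proves (ii). ∎

*Proof of Theorem 7.* Fix a small $\eta>0$ with $\eta<1-z$ and $\delta=\eta^2\le z$. Define on $[0,1]^2$
$$\hat A(s,t)=\begin{cases}\phi(as+(1-a)t),&s-t\le\delta,\\ A(s-(1-a)\delta,\ t+a\delta),&s-t\ge\delta.\end{cases}$$
By Lemma 12(i), the two pieces and their gradients agree on the line $s-t=\delta$. Both gradients are antitone, so $\hat A$ has an antitone gradient on the square. This gradient lies between its values at $(1,1)$ and $(0,0)$, which are $b(a,1-a)$ and $(a,1-a)$.

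Let $M$ be large, $k=\lfloor aM\rfloor$, and $|V|=k+\lfloor(1-a)M\rfloor$. For a uniformly random $k$-subset $O$ of $V$, define
$$f(X)=M\,\hat A\Big(\frac{|X\cap O|}{aM},\ \frac{|X\setminus O|}{(1-a)M}\Big),\qquad f_0(X)=M\phi\Big(\frac{|X|}M\Big).$$
The marginal values of $f$ are nonincreasing and lie in $[b,1]$. So $f$ is a valuation with $\kappa(|V|)\le c$ and $f(V)\le M$.

We first bound the profit of the algorithm. For a fixed $X$, the difference between the two arguments of $\hat A$ has mean $O(1/M)$. By the inequality of Hoeffding (1963) for sampling without replacement, it exceeds $\delta$ with probability $e^{-\Omega(M)}$. Outside this event, $f(X)=f_0(X)$. By (10), every nonempty $X$ satisfies
$$h_0(X)\le|X|\,\phi'\Big(\frac{|X|-1}M\Big)\le bM+1.$$
For small enough $\lambda$, Lemma 11 bounds the expected profit by $bM+O(1)$. The same bound therefore holds for some fixed $O$.

We next bound the optimum. Let $X\subset O$ have size $j=\lfloor(1-\eta)k\rfloor$. For large $M$, we have $j/(aM)\ge z$. For $s\ge z$, the gradient bounds give $|\hat A(s,0)-A(s,0)|\le\delta$. Hence, by Lemma 12(ii),
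$$f(O)-f(X)\ge(k-j)\,b/z-2\delta M.$$
On subsets of $O$, the valuation is a concave function of the cardinality. Therefore
$$\mathrm{OPT}\ge h(X)\ge j\,\frac{f(O)-f(X)}{k-j}\ge\frac{jb}z-2\eta M=\Big(\frac{(1-\eta)b}{\rho(c)}-2\eta\Big)M-O(1).$$
Taking $\eta$ small and then $M$ large makes the ratio less than $\rho(c)+\varepsilon$. ∎

### The remaining theorems

*Proof of Theorem 8(a).* Record the sets in Step 1 of Algorithm 1. Order $V$ greedily by marginal value. For each prefix $S$ of this order, record all prefixes of a uniformly random permutation of $S$. Return the best recorded set, and let $H$ be its expected profit.

Let $k=|X^*|$, and let $\ell$ be the sum of the $k$ largest values $f(x)$. The first group of candidates gives $H\ge b\ell$. Fix $j$, and let $S$ be the greedy prefix of size $\min\{jk,|V|\}$. Then $\sum_{x\in S}f(x)\le j\ell\le jH/b$.

As in Nemhauser, Wolsey, and Fisher (1978), each greedy step closes at least a $1/k$ fraction of the remaining gap to $f(X^*)$. Hence
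$$f(S)\ge(1-e^{-j})f(X^*)\ge(1-e^{-j})\mathrm{OPT}.$$

Let $S(t)$ contain each item of $S$ independently with probability $t$, and let $F(t)=\mathbb E f(S(t))$. We can realize $S(t)$ as a prefix of the random permutation, so $tF'(t)=\mathbb E h(S(t))\le H$. Subadditivity gives $F(b/j)\le(b/j)\sum_{x\in S}f(x)\le H$. Thus
$$f(S)=F(b/j)+\int_{b/j}^1F'(t)\,dt\le H(1+\ln j+L).\qquad∎$$

*Proof of Theorem 8(b).* Define $\Phi$ by $\Phi(0)=0$, $\Phi'(t)=1-t/2$ for $t\le1$, and $\Phi'(t)=e^{1-t}/2$ for $t\ge1$. Then $\Phi$ is concave, $t\Phi'(t)\le1/2$, and $\Phi(2)>1$.

Fix a small $\delta>0$, and write $s'=s-\delta$ and $t'=t+\delta$. For $s\in[0,1]$ and $t\ge0$, let
$$J(s,t)=\begin{cases}\Phi(s+t),&s\le\delta,\\ \Phi(t')+s'\Phi'(t'),&s\ge\delta.\end{cases}$$
For $s\ge\delta$, we have
$$\nabla J=\begin{cases}\big(1-\frac{t'}2,\ 1-\frac{s'+t'}2\big),&t'\le1,\\[2pt] \frac12e^{1-t'}\,(1,\ 1-s'),&t'\ge1.\end{cases}$$
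So $\nabla J$ is Lipschitz and antitone, with components in $[0,1]$. Both components are at least $1/2$ when $s+t\le1$.

We also have
$$(s,t)\cdot\nabla J\le1+\delta.\tag{11}$$
For $s\le\delta$, the left side is at most $1/2$. For $s\ge\delta$, it is at most $\delta+(s',t')\cdot\nabla J$. The last product equals $1-(1-s')(1-t')-t'^2/2$ if $t'\le1$, and it is at most $1/2$ otherwise.

Let $|V|=\lceil4k/\delta\rceil$, and let $O$ be a uniformly random $k$-subset. Define
$$f(X)=(1-2c)\min\{|X|,k\}+2ck\min\Big\{J\Big(\frac{|X\cap O|}k,\frac{|X\setminus O|}k\Big),\ \Phi(2)\Big\}.$$
Truncation preserves monotonicity and submodularity, and it does not increase marginal values. So $f$ is a valuation. On sets of size at most $k$, the truncation at $\Phi(2)$ is inactive and all marginal values lie in $[1-c,1]$. Hence $\kappa(k)\le c$.

The gradient at $(1,0)$ gives $h(O)\ge(1-c\delta)k$. If $|X|>k$, the first summand contributes nothing to $h(X)$, and (11) gives $h(X)\le2c(1+\delta)k+O(1)$. Since $c<1/2$, for small $\delta$ and large $k$ every optimal assignment has at most $k$ items. Thus $\kappa(|X^*|)\le c$.

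Now let
$$f_0(X)=(1-2c)\min\{|X|,k\}+2ck\,\Phi(\min\{|X|/k,2\}).$$
Then $\max_Xh_0(X)\le(1-c)k+O(1)$. By concavity, $J(s,t)\ge\Phi(s+t)$, so $f(X)=f_0(X)$ whenever $|X|\ge2k$. For a fixed smaller set, equality holds unless $|X\cap O|>\delta k$. This event has probability $e^{-\Omega(k)}$, since the mean of $|X\cap O|$ is at most $\delta k/2$.

By Lemma 11, an algorithm with at most $e^{\lambda|V|}$ queries, for small enough $\lambda$, has ratio at most $(1-c)/(1-c\delta)+o(1)$ on some such instance. This is less than $1-c+\varepsilon$ for small $\delta$ and large $k$. ∎

*Proof of Theorem 9.* Let $(X_1,\dots,X_n)$ be the output. Order $X_i$ with the items satisfying $p(x)=\pi(x)$ first, in their original order. Each of these has only lost predecessors, so its marginal value is at least $\pi(x)=p(x)$. Every other item of $X_i$ has marginal value at least $(1-c)f_i(x)=p(x)$. Hence $f_i(X_i)\ge p(X_i)$.

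For every $Y\subseteq V$, we also have $p(Y)\ge(1-c)\sum_{x\in Y}f_i(x)\ge(1-c)f_i(Y)$. Therefore
$$f_i(X_i)-p(X_i)\ge0\ge(1-c)f_i(Y)-p(Y),$$
and the output is $(1-c)$-stable.

The profit is $p(V)\ge\sum_x\pi(x)=\sum_if_i(Y_i)$. With high probability, this is at least $1-c/e-\varepsilon$ times the maximum welfare. In a stable solution no buyer pays more than the value of the assigned set, so the maximum welfare is at least $\mathrm{OPT}$. ∎
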